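# A Logarithmic Degree Threshold for Unordered Tree Contraction Patterns, Assuming FPT ≠ W[1]

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yoshimura and Shoudai gave polynomial time algorithms for matching a tree contraction pattern (TC-pattern) and, over an infinite alphabet, for finding a minimally generalized one. Both require a constant bound $d$ on the degree of contractible vertices. In this paper, we determine how large $d$ may be. Let $M$ be the input size. Over an infinite alphabet, both problems take polynomial time for $d=O(\log M)$, and this range can be enlarged by an unbounded computable factor if and only if FPT = W[1]. The lower bound holds over every alphabet. We also show that, over an infinite alphabet, the minimality of a given TC-pattern can be tested in $2^dM^{O(1)}$ time. Here the base 2 is optimal unless exhaustive search for the satisfiability of depth-three formulas can be beaten by an exponential factor.

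## 1 Introduction

A collection of tree structured documents can be summarized by a pattern which keeps their shared parts and hides the rest. In the *tree contraction patterns* (*TC-patterns*) of Yoshimura and Shoudai [15], a *contractible* vertex hides an arbitrary connected part of a tree. They showed that the matching problem is NP-complete. When the degree of contractible vertices is at most a constant $d$, they solve it in $O(nN^{\max\{d-1,1.5\}})$ time for a pattern with $n$ vertices and a tree with $N$ vertices. Over an infinite alphabet, they also find a minimally generalized pattern for a set of trees, again with $d$ in the exponent. We ask how far the restriction on $d$ can be relaxed.

When all vertices are contractible, matching is unordered tree inclusion with one label, or equivalently rooted minor containment. NP-hardness results for such problems are given in [7, 8, 11], and for optimization problems on TC-patterns in [14]. Kilpeläinen and Mannila [8] solved unordered tree inclusion in $4^d$ times a polynomial, and Akutsu et al. [1] lowered the base to 2. The usual evidence that exponential dependence is needed would come from the Exponential Time Hypothesis, but that hypothesis was refuted in 2026 (see [6]). In particular, EXACT COVER BY 3-SETS, the starting point of the reduction in [15], now has a subexponential algorithm [9].

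Recent work therefore bases running time lower bounds on FPT ≠ W[1] [10, 13] and seeks equivalences with it [16]. Such an equivalence is known for SET COVER parameterized by the size of the universe (see [17]). It does not carry over through reductions like that of [1], where the pattern has a child for every set of the family. We need to select a set with only logarithmically many children.

Our results are as follows, where $M$ is the input size.

Firstly, over every alphabet, matching takes polynomial time up to degree $g(M)\log M$ for some computable, nondecreasing and unbounded $g$ if and only if FPT = W[1] (Theorem 1). The lower bound holds for unlabeled patterns which branch only at the root, so it also applies to unordered tree inclusion.

Secondly, over an infinite alphabet, the same equivalence holds for finding a minimally generalized pattern and for consistent and conservative learning from positive data (Theorem 2). The algorithm of [15] uses a number of refinement operators exponential in $d$. We show that polynomially many trials suffice if they are made in the right order. The lower bound again holds over every alphabet.

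Finally, we consider the test on which a general refinement algorithm stops: is a given pattern minimally generalized? Over an infinite alphabet, this takes $2^dM^{O(1)}$ time. Any smaller base gives the same base for the satisfiability of AND-OR-AND formulas (Theorem 3). That would refute the hypothesis of [3] that CNF formulas of unbounded width admit no $(2-\varepsilon)^n\cdot\mathrm{poly}$ time satisfiability algorithm, a hypothesis which remains open [12].

## 2 Preliminaries

Trees are rooted and unordered, with vertex labels from a nonempty, at most countable alphabet $\Sigma$. A vertex is *below* $u$ if it is $u$ or a descendant of $u$, and *strictly below* $u$ if it is also different from $u$. Two vertices are *incomparable* if neither is below the other. We write $T[u]$ for the subtree of all vertices below $u$, and $[n]$ for $\{1,\dots,n\}$. Logarithms are binary and algorithms are deterministic.

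**Definition 1 ([15]).** A *TC-pattern* $t$ is a tree in which some vertices are declared *contractible*. We call the others *constant*. A tree $T$ *matches* $t$ if $V(T)$ has a partition into nonempty connected sets $W(v)$, $v\in V(t)$, such that

1. contracting each $W(v)$ to $v$ gives the rooted tree $t$, and
2. for constant $v$, the set $W(v)$ is a single vertex with the label of $v$.

Labels of contractible vertices play no role and are ignored. The set of trees matching $t$ is $L(t)$, and $t$ *explains* a set $S$ if $S\subseteq L(t)$. We regard a tree as a pattern without contractible vertices.

**Definition 2.** An *embedding* of a pattern $t$ into a pattern $s$ is a map $\phi:V(t)\to V(s)$ which sends the root to the root and satisfies the following conditions.

1. If $v$ is constant, then $\phi(v)$ is constant with the same label, and $\phi$ maps the children of $v$ bijectively to those of $\phi(v)$.
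2. If $v$ is contractible, then its children are mapped to pairwise incomparable vertices strictly below $\phi(v)$.

We write $s\preceq t$ if such a map exists.

An embedding preserves the relations "strictly below" and "incomparable". Hence embeddings are injective and can be composed. Moreover, if $s\preceq t$, then $s$ has at least as many vertices, leaves and constant vertices as $t$.

**Lemma 1.** *A tree $T$ matches $t$ if and only if $T\preceq t$. If $s\preceq t$ then $L(s)\subseteq L(t)$, and the converse holds when $\Sigma$ is infinite.*

*Proof.* Given a partition, let $\phi(v)$ be the top vertex of $W(v)$. Then $c$ is a child of $v$ exactly when the parent of $\phi(c)$ lies in $W(v)$, so $\phi$ is an embedding. Given an embedding, let $W(v)$ consist of the vertices which are below $\phi(v)$ but not below the image of a child of $v$. This partition satisfies Definition 1.

The second claim follows by composition. For its converse, turn $s$ into a tree by giving its contractible vertices a label absent from $t$. This tree lies in $L(s)\subseteq L(t)$, and an embedding of $t$ into it is an embedding into $s$. □

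For $d\ge1$, let $\mathcal T_d$ be the class of TC-patterns whose contractible vertices have at most $d$ children. Counting the parent as well would change a degree by at most one. Constant vertices are unrestricted. In all our problems $d$ is part of the input, written in unary, and $M\geq 2$ is the input size.

**Definition 3.** A *growth function* is a computable, nondecreasing and unbounded function $g$ from positive integers to positive integers. A problem is *subexponential* if it can be solved in $2^{d/g(d)}M^{O(1)}$ time for some growth function $g$. It is *polynomial beyond logarithmic degree* if, for some growth function $g$, it has an algorithm which runs in $M^{O(1)}$ time on all inputs with $d\le g(M)\log M$.

We use the standard facts that CLIQUE is fixed-parameter tractable if and only if FPT = W[1], and that DOMINATING SET is so if and only if FPT = W[2] [4]. In both cases the parameter is the solution size $K$.

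**Lemma 2.**

1. *A subexponential problem is polynomial beyond logarithmic degree.*
2. *Let $\Pi$ be polynomial beyond logarithmic degree. Suppose that a problem on $n$-vertex graphs with parameter $K\le n$ is decided in polynomial time with one call to $\Pi$, in which $M\ge n$ and $d\le\kappa(K)\log n$ for a computable $\kappa$. Then this graph problem is fixed-parameter tractable.*

*Proof.* (1) Put $g'(M)=g(\lceil\log M\rceil)$ and let $d\le g'(M)\log M$. Either $d\le\log M$ or $g(d)\ge g'(M)$. In both cases $2^{d/g(d)}\le M$.

(2) Compute the least $n_0$ with $g(n_0)\ge\kappa(K)$. If $n<n_0$, the instance has size bounded by a computable function of $K$, and we solve it directly. Otherwise $d\le g(M)\log M$, and the call takes polynomial time. □

## 3 A Degree Threshold for Pattern Matching

In this section, we study the following problem.

**TC-PATTERN MATCHING**
**Instance:** An integer $d$, a pattern $t\in\mathcal T_d$ and a tree $T$.
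**Question:** Is $T\in L(t)$?

We begin with the lower bound. Its first step is a uniform version of the known reduction from CLIQUE to a covering problem on a small universe (see [10, Section 12]), arranged as in grid tiling [4].

**Lemma 3.** *Let $G$ be a graph with $n$ vertices and let $2\le K\le n$. Put $k=K^2$, $\beta=\lceil\log n\rceil$ and $\sigma=4\beta+1$. In polynomial time one can construct a family $\mathcal F$ of $\sigma$-element subsets of $[k\sigma]$, with $n\le|\mathcal F|\le n^4$, such that $G$ has a $K$-clique if and only if some $k$ members of $\mathcal F$ partition $[k\sigma]$.*

*Proof.* Name the vertices by distinct strings in $\{0,1\}^\beta$. For each *cell* $(i,j)\in\mathbb Z_K^2$, the universe has an element $z_{ij}$ and two disjoint copies $B_{ij},C_{ij}$ of $[\beta]\times\{0,1\}$. For such a copy $B$ and a string $x$, let $B(x)=\{(h,x_h)\mid h\in[\beta]\}$ and $\overline B(x)=B\setminus B(x)$.

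For each cell $(i,j)$, consider the pairs $(x,y)$ of vertices which are equal if $i=j$ and adjacent if $i\ne j$. For each such pair, put into $\mathcal F$ the set
$$\{z_{ij}\}\cup B_{ij}(x)\cup\overline B_{i,j-1}(x)\cup C_{ij}(y)\cup\overline C_{i-1,j}(y).$$

A partition must take one set from every cell. Such a choice partitions $B_{ij}$ exactly when cells $(i,j)$ and $(i,j+1)$ use the same $x$. It partitions $C_{ij}$ exactly when cells $(i,j)$ and $(i+1,j)$ use the same $y$. Thus a partition assigns one vertex to each row and one to each column. The diagonal cells require row $i$ and column $i$ to have the same vertex. The other cells require these $K$ vertices to be pairwise adjacent. □

A *spider* is a TC-pattern in which all vertices are contractible and only the root may have several children. The paths hanging from its root are its *legs*. The *length* of a path is its number of vertices. The *height* of a vertex is the greatest length of a downward path starting there.

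**Lemma 4.** *From $G$ and $K$ as in Lemma 3, one can construct in polynomial time a spider $p$ with $d\le30K^2\log n$ legs and a tree $T$ with one label and at least $n$ vertices, such that $T\in L(p)$ if and only if $G$ has a $K$-clique.*

*Proof.* Take $\mathcal F$ from Lemma 3, and put $r=2k\sigma$ and $\ell=\lceil\log|\mathcal F|\rceil$. For $A\in\mathcal F$, let
$$\widehat A=A\cup\{r+1-e\mid e\in A\}\subseteq[r].$$
The elements of each $\widehat A$ sum to $\sigma(r+1)$. Hence any $k$ of these sets, with repetitions allowed, have total sum
$$k\sigma(r+1)=1+2+\dots+r. \tag{1}$$

The root of $T$ has $k$ children. Each is the root of a complete binary tree with $2^\ell$ leaves, which we call *ports*. In each binary tree, assign members of $\mathcal F$ to the ports so that every member occurs. From a port with set $A$, hang one path of each length in $\widehat A\cup\{r+1\}$. A vertex of a binary tree with $2^j$ ports below it then has height $r+2+j$.

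The spider $p$ has one leg of each length $1,\dots,r$, and $k$ legs of each length $r+1,\dots,r+1+\ell$. Since $\ell\le4\beta$, the number of legs is
$$d=r+k(\ell+1)\le k(12\beta+3)\le30K^2\log n.$$

We first observe that $T\in L(p)$ if and only if $T$ has $d$ pairwise incomparable vertices whose heights are the leg lengths, with multiplicity. Given such vertices, map each leg along a longest downward path. Conversely, an embedding sends the top of a leg of length $\lambda$ to a vertex of height at least $\lambda$. Replace that vertex by one of height exactly $\lambda$ below it. This preserves incomparability.

Suppose that $A_1,\dots,A_k\in\mathcal F$ partition $[k\sigma]$. In the $i$th binary tree, follow the path to a port with set $A_i$. Select the $\ell$ siblings passed on the way, and the top vertices of all paths hanging from that port. The selected vertices are pairwise incomparable. They have the required heights because $\widehat A_1,\dots,\widehat A_k$ partition $[r]$.

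Conversely, suppose that suitable vertices have been selected. For $0\le j<\ell$, exactly $k$ of them have height $r+2+j$. By incomparability, these vertices together have
$$k(1+2+\dots+2^{\ell-1})=k2^\ell-k$$
ports below them. So exactly $k$ ports remain. Let their sets be $A_1,\dots,A_k$.

Every selected vertex of height at most $r+1$ lies on a path hanging from a remaining port, and no path contains two of them. The $k$ vertices of height $r+1$ occupy the $k$ paths of length $r+1$. The vertices of heights $1,\dots,r$ therefore lie on distinct paths whose lengths come from $\widehat A_1,\dots,\widehat A_k$. Each such path is at least as long as the height of its selected vertex. By (1), equality holds for each path and no path is unused. Thus the sets $\widehat A_i$ partition $[r]$, and the sets $A_i$ partition $[k\sigma]$. Lemma 3 completes the proof. □

For the upper bounds, fix a tree $T$ and *lists* $A_1,\dots,A_e\subseteq V(T)$ with $e\le d$. Call $X\subseteq[e]$ *feasible* if there are pairwise incomparable vertices $u_i\in A_i$ for $i\in X$. The first part of the next lemma is essentially the left-to-right dynamic program of Akutsu et al. [1].

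**Lemma 5.** *All feasible sets can be listed in $2^dM^{O(1)}$ time. If FPT = W[1], then deciding whether $[e]$ is feasible is subexponential.*

*Proof.* Number the leaves of $T$ in depth-first order, and let $I(u)$ be the interval of leaves below $u$. Two vertices are incomparable exactly when their intervals are disjoint. For a possibly empty interval $J$, call $X$ *feasible in $J$* if its vertices can be chosen with all their intervals inside $J$.

The empty set is feasible in every $J$. A nonempty $X$ is feasible in $J$ if and only if there are $i\in X$ and $u\in A_i$ with $I(u)\subseteq J$ such that $X\setminus\{i\}$ is feasible in the part of $J$ to the left of $I(u)$. Processing the sets by increasing size takes polynomial time per set. This proves the first claim.

Now suppose that a $q$-clique in a graph with $\nu$ vertices can be detected in $f(q)\nu^C$ time, where $f$ is computable and $C\ge2$. Let $1\le q\le d$, put $m=\lceil d/q\rceil$, and write $e=e_1+\dots+e_q$ with $0\le e_j\le m$. Form a graph whose vertices are the triples $(j,J,X)$ such that $|X|=e_j$ and $X$ is feasible in $J$. Two triples are adjacent if their indices differ, their intervals are disjoint and their sets are disjoint.

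A $q$-clique shows that $[e]$ is feasible. Conversely, sort the vertices of a solution from left to right and cut them into consecutive groups of sizes $e_1,\dots,e_q$. These groups give a $q$-clique.

The number of sets of size at most $m$ is at most $(3d/m)^m\le(3q)^{2d/q}$. Hence the graph can be built and searched in time
$$f(q)\,2^{2Cd\log(3q)/q}\,M^{O(1)}.$$
To choose $q$, compute $f(1),f(2),\dots$ in unary for a total of $d$ steps. Let $q$ be the number of values completed, or 1 if there are none. Then $q$ is a growth function of $d$, $q\le d$, and $f(q)\le\max\{d,f(1)\}$. The running time is $2^{d/g(d)}M^{O(1)}$ for $g(d)=\max\{1,\lfloor q/(2C\log 3q)\rfloor\}$, since the finitely many small values of $d$ affect only the constant factor. □

We have the following theorem.

**Theorem 1.** *Over every alphabet, TC-PATTERN MATCHING is solvable in $2^dM^{O(1)}$ time, and hence in polynomial time for $d=O(\log M)$. Moreover, the following are equivalent.*

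- *(a) FPT = W[1].*
- *(b) The problem is subexponential.*
- *(c) The problem is polynomial beyond logarithmic degree.*

*The implication from (c) to (a) holds even for spiders and trees with one label.*

*Proof.* For each vertex $v$ of $t$, from the leaves upward, compute
$$A(v)=\{u\in V(T)\mid T[u]\in L(t[v])\}.$$
For constant $v$, deciding $u\in A(v)$ requires a comparison of labels and a perfect matching between the two sets of children. For contractible $v$, it is a feasibility question with one list for each child $c$, namely the vertices of $A(c)$ strictly below $u$. Lemma 5 thus gives the time bound and (a) ⇒ (b). Lemma 2(1) gives (b) ⇒ (c). Lemmas 4 and 2(2) give (c) ⇒ (a). □

## 4 A Degree Threshold for the Minimal Language Problem for TC-patterns

A pattern $t\in\mathcal T_d$ is *minimally generalized* for $S$ in $\mathcal T_d$ if it explains $S$ and no $s\in\mathcal T_d$ satisfies $S\subseteq L(s)\subsetneq L(t)$.

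**MINIMAL LANGUAGE PROBLEM (MINL)**
**Instance:** An integer $d$ and a nonempty finite set $S$ of trees.
**Problem:** Output a pattern which is minimally generalized for $S$ in $\mathcal T_d$.

We also consider inference from positive data in the sense of Angluin [2]. A learner receives $d$ and a nonempty sequence of trees, and outputs a TC-pattern. It solves **LEARNING** if it has the following properties.

1. It is *consistent*: its output explains the trees received.
2. It is *conservative*: appending a tree which matches its output does not change the output.
3. For each $t\in\mathcal T_d$ and each enumeration of $L(t)$, its outputs on the initial segments converge to a pattern with language $L(t)$.

The following reduction forces a pattern by examples and then adds the tree to be tested. This idea is known for string patterns [2, 5].

**Lemma 6.** *Let $\Sigma$ be arbitrary, and let $p$ be a spider with $d\ge1$ legs. Whether $T\in L(p)$ can be decided in polynomial time with one call to MINL or LEARNING, whose input consists of $d$, $T$ and two further trees.*

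*Proof.* Choose $a,a'\in\Sigma$, distinct if $|\Sigma|>1$. Let $Q$ be the underlying tree of $p$ with all labels $a$. Obtain $Q'$ by adding $d+1$ leaf children to every non-leaf vertex of $Q$ and giving all vertices the label $a'$. Both trees match $p$.

Let $h$ be any TC-pattern explaining $\{Q,Q'\}$. A constant vertex of $h$ agrees in label and number of children with a vertex of $Q$ and with a vertex of $Q'$. So constant vertices can occur only when $|\Sigma|=1$, and then only as leaves with contractible parents. Making these leaves contractible does not change $L(h)$, because their images can always be moved down to leaves. We may thus assume that all vertices of $h$ are contractible.

An embedding of $h$ into $Q$ now shows $p\preceq h$, so $L(p)\subseteq L(h)$. If $|V(h)|=|V(p)|$, the embedding is an isomorphism. Otherwise $L(h)$ contains a tree too small to match $p$. Therefore $L(h)=L(p)$ if and only if $|V(h)|=|V(p)|$.

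Let $h$ be the output for $Q,Q',T$. If $T\notin L(p)$, then $L(h)\neq L(p)$, since $T\in L(h)$. Suppose that $T\in L(p)$. For MINL, minimality gives $L(h)=L(p)$. For LEARNING, continue the sequence to an enumeration of $L(p)$. Since $L(p)\subseteq L(h)$, the learner never changes its output, and again $L(h)=L(p)$. So counting the vertices of $h$ answers the question. □

For the rest of this section, $\Sigma$ is infinite. As in [15], we search by refining a pattern. We use three *refinements* of $t\in\mathcal T_d$ at a contractible vertex $v$.

- $\mathrm{Split}(v,P)$, for a nonempty set $P$ of children of $v$, inserts a new contractible child of $v$ which becomes the parent of the vertices in $P$.
- $\mathrm{Grow}(v)$, allowed if $v$ has fewer than $d$ children, adds a contractible leaf as a child of $v$.
- $\mathrm{Fix}(v,a,j)$, for $a\in\Sigma$ and $j\ge0$, makes $v$ constant with label $a$ and adds $j$ contractible leaves as children of $v$.

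Each result $t'$ lies in $\mathcal T_d$, and the identity map embeds $t$ into $t'$. Since $t'$ has more vertices or more constant vertices than $t$, Lemma 1 gives $L(t')\subsetneq L(t)$.

**Lemma 7.** *A pattern $t\in\mathcal T_d$ explaining $S$ is minimally generalized for $S$ in $\mathcal T_d$ if and only if no refinement of $t$ explains $S$.*

*Proof.* We have just seen that the condition is necessary. Suppose that $S\subseteq L(s)\subsetneq L(t)$ with $s\in\mathcal T_d$. By Lemma 1, there is an embedding $\phi$ of $t$ into $s$, and it is not an isomorphism of patterns. Hence there is a contractible $v$ such that $x=\phi(v)$ is constant or the children of $v$ are not mapped onto the children of $x$.

Suppose first that a child of $v$ is mapped strictly below a child $y$ of $x$. Let $P$ be the set of all children of $v$ mapped below $y$. By incomparability, none is mapped to $y$ itself. Sending the new vertex to $y$ extends $\phi$ to an embedding of $\mathrm{Split}(v,P)$.

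Otherwise all children of $v$ are mapped to children of $x$. Let $j$ be the number of unused children of $x$. If $x$ is constant with label $a$, then $\phi$ extends to $\mathrm{Fix}(v,a,j)$. If $x$ is contractible, then $j\ge1$. Since $s\in\mathcal T_d$, the vertex $v$ has fewer than $d$ children, and $\phi$ extends to $\mathrm{Grow}(v)$.

In every case $s\preceq t'$ for a refinement $t'$, so $t'$ explains $S$. □

A vertex can have $2^d-1$ splits, which is too many for a subexponential algorithm. The following algorithm never tries one.

> **Algorithm** GROW-AND-FIX;
>
> **Input:** An integer $d$ and a nonempty finite set $S$ of trees.
>
> **Step 1:** Let $t$ be a single contractible vertex.
>
> **Step 2:** If some Fix refinement of $t$ explains $S$, apply it and repeat Step 2.
>
> **Step 3:** If no Grow refinement of $t$ explains $S$, output $t$ and stop.
>
> **Step 4:** Apply a Grow refinement which explains $S$. Keep applying Grow at the newest leaf as long as the result explains $S$. Go to Step 2.

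Let $N_{\min}$ be the least number of vertices of a tree in $S$, and let $\Sigma(S)$ be the set of labels occurring in $S$.

**Lemma 8.** *GROW-AND-FIX solves MINL in polynomial time with $O(N_{\min}^3|\Sigma(S)||S|)$ calls to TC-PATTERN MATCHING, all with the same bound $d$.*

*Proof.* We show that whenever Step 2 begins, no split of the current pattern explains $S$. Initially there are no splits. Let $t$ have this property, and let $t'$ be the pattern at the next visit to Step 2. Suppose that $s$, obtained from $t'$ by $\mathrm{Split}(w,P)$, explains $S$.

Assume that $t'$ arose by a Fix at $v$. Since $w$ is contractible and is not a leaf, it is an old vertex other than $v$, with the same children in $t$. So $\mathrm{Split}(w,P)$ can be applied to $t$. The result embeds into $s$ by the identity and hence explains $S$, a contradiction.

Assume instead that Step 4 hung a path $x_1,\dots,x_m$ from $v$. If $w$ lies on this path, or if $P=\{x_1\}$, then $s$ is isomorphic to $t$ with a path of length $m+1$ hung from $v$. This contradicts the stopping rule of Step 4. Otherwise $w$ is an old vertex, and $P'=P\setminus\{x_1\}$ is a nonempty set of its old children. The result of applying $\mathrm{Split}(w,P')$ to $t$ embeds into $s$ by the identity, again a contradiction.

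Thus no refinement of the output explains $S$, and Lemma 7 gives correctness.

Every refinement increases the number of vertices plus the number of constant vertices. This sum is at most $2N_{\min}$ for a pattern explaining $S$. A successful $\mathrm{Fix}(v,a,j)$ must have $a\in\Sigma(S)$ and $j<N_{\min}$. Hence there are $O(N_{\min})$ searches, each among $O(N_{\min}^2|\Sigma(S)|)$ candidates, and each candidate needs $|S|$ calls. □

**Theorem 2.** *Let $\Pi$ be MINL or LEARNING.*

1. *Over every alphabet, if $\Pi$ is polynomial beyond logarithmic degree, then FPT = W[1]. This holds even if the time bound is required only for inputs with at most three trees.*
2. *Over an infinite alphabet, $\Pi$ is solvable in $2^dM^{O(1)}$ time, and statements (a), (b) and (c) of Theorem 1 are equivalent for $\Pi$.*

*Proof.* Part 1 follows from Lemmas 4, 6 and 2(2).

For part 2, it remains to prove the time bound and (a) ⇒ (b). For MINL, both follow from Lemma 8 and Theorem 1. For LEARNING, process the trees in order. Solve MINL for the first tree, and solve it again for all trees seen so far whenever a new tree fails to match the current pattern. This learner is consistent and conservative, and it has the required running time.

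Up to isomorphism, only finitely many patterns are matched by the first tree, and a discarded pattern never returns. So on an enumeration of $L(t)$, with $t\in\mathcal T_d$, the outputs converge to some $h$ with $L(t)\subseteq L(h)$. Since $h$ is minimally generalized for a subset of $L(t)$, we have $L(h)=L(t)$. □

## 5 A Tight Conditional Bound for Testing Minimality

In this section, $\Sigma$ is infinite. GROW-AND-FIX avoids splits by choosing which patterns to visit. We now consider the case where the pattern is given.

**MINIMALITY**
**Instance:** An integer $d$, a nonempty finite set $S$ of trees and a pattern $t\in\mathcal T_d$.
**Question:** Is $t$ minimally generalized for $S$ in $\mathcal T_d$?

An *AND-OR-AND formula* is a conjunction $F=D_1\wedge\dots\wedge D_m$ of formulas in disjunctive normal form. There is no bound on any fan-in, and $|F|$ denotes the length of $F$. Every CNF formula has this form. We make the splits of one pattern play the role of truth assignments.

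**Lemma 9.** *The satisfiability of an AND-OR-AND formula $F$ in $n$ variables can be decided in polynomial time with at most one call to MINIMALITY, in which $d\le n+\log|F|+3$.*

*Proof.* Let the variables be $x_1,\dots,x_n$, where we may assume $n\ge2$. Delete all contradictory terms. If some $D_j$ has no term left, then $F$ is unsatisfiable. Otherwise repeat terms so that every $D_j$ has exactly $2^\ell$ terms, where $2^\ell\le2|F|$. We identify an assignment with the set $X\subseteq[n]$ of indices of its true variables.

*The pattern.* Take a set of distinct labels
$$\Gamma=\{a_1,\dots,a_n,\ b_1,\dots,b_\ell,\ y,\ z\},$$
and let $d=|\Gamma|=n+\ell+2$. The pattern $t$ has a contractible root $\rho$. For each $c\in\Gamma$, the root has a constant child labeled $c$, whose only child is a contractible leaf. We identify the children of $\rho$ with their labels. Write $t_P$ for the result of $\mathrm{Split}(\rho,P)$, and put
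$$P_X=\{y\}\cup\{a_i\mid i\in X\}.$$

*The sample.* The *slot* of a nonempty word over $\Gamma$ is a path which spells the word from the top and ends in one additional leaf. Every vertex whose label is not specified gets a *private* label, which is outside $\Gamma$ and occurs only once in the whole sample.

For $i\in[n]$, the tree $R_i$ has a downward path $u_0,u_1,\dots,u_{n+1}$ starting at the root, with the following slots attached.

- From $u_0$, hang the one-letter slots $b_1,\dots,b_\ell$ and $z$.
- From each of $u_1,\dots,u_n$, hang the *long slot* $a_ia_{i+1}\cdots a_na_1\cdots a_{i-1}$.
- From $u_{n+1}$, hang the slot $y$.

For $j\in[m]$, the tree $T_j$ is built from a complete binary tree with $2^\ell$ leaves, again called ports, one for each term of $D_j$. For each $h\in[\ell]$, subdivide every edge entering depth $h$ by a vertex labeled $b_h$. Give each port $w$ a new child $w'$, and attach slots according to the term $C$ of $w$.

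- From $w$, hang the slot $z$, and the slot $a_i$ for every $i$ such that $x_i$ is not a literal of $C$.
- From $w'$, hang the slot $y$, and the slot $a_i$ for every $i$ such that $\neg x_i$ is not a literal of $C$.

Let $S=\{R_1,\dots,R_n,T_1,\dots,T_m\}$. In these trees, each vertex with a label in $\Gamma$ has exactly one child. So a tree of $S$ matches $t_P$ exactly when we can choose

- pairwise incomparable vertices, one with each label in $\Gamma$, and
- a non-root vertex $u'$ such that the vertices chosen for $P$ are strictly below $u'$ and the other chosen vertices are incomparable with $u'$.

*Claim 1. All of $R_1,\dots,R_n$ match $t_P$ if and only if $P=P_X$ for some $X\subseteq[n]$.*

For $P=P_X$, take $u'=u_{n+1-|X|}$. Exactly $|X|$ long slots lie below $u'$. Use one of them for each $a_i$ with $i\in X$, and one of the other long slots for each remaining $a_i$.

Conversely, suppose that every $R_i$ matches $t_P$. The labels $b_h$ and $z$ occur only at children of the root, so they are not in $P$. Suppose that $a_i\in P$. In $R_i$, the label $a_i$ occurs only at the tops of slots. Hence $u'$ is one of $u_1,\dots,u_n$, and it lies above the only vertex labeled $y$. So $y\in P$. If no $a_i$ is in $P$, then $P=\{y\}$, since $P$ is nonempty. This proves the claim.

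*Claim 2. $T_j$ matches $t_{P_X}$ if and only if $X$ satisfies $D_j$.*

Suppose that $T_j$ matches. The vertex chosen for $b_h$ has $2^{\ell-h}$ ports below it. By incomparability, exactly one port $w$ is below none of these $\ell$ vertices. All other labels must be chosen below $w$. The vertex $u'$ is a proper ancestor of the chosen $y$ and is incomparable with the chosen $z$, so $u'=w'$. Thus a slot $a_i$ hangs from $w'$ for each $i\in X$, and from $w$ for each $i\notin X$. This says that $X$ satisfies the term of $w$.

Conversely, let $X$ satisfy the term of a port $w$. For each $h$, choose the vertex labeled $b_h$ which branches off the path from the root to $w$. Take $u'=w'$, and choose the remaining labels in the slots hanging from $w$ and $w'$. This proves the claim.

Since every term is satisfiable, each tree of $S$ matches some split of $t$. Hence $t$ explains $S$. By the two claims, some split of $t$ explains $S$ if and only if $F$ is satisfiable.

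It remains to exclude the other refinements. Grow is not allowed at $\rho$, and Fix at $\rho$ fails because the roots have private labels. Consider the contractible leaf below $c\in\Gamma$. There is an $R_i$ in which $c$ is the last letter of every slot containing it. In this tree, our vertex must be mapped to a leaf with a private label. So Grow at this vertex fails on $R_i$. A Fix at it would need that private label, and would then fail on the other trees.

By Lemma 7, $t$ is minimally generalized if and only if $F$ is unsatisfiable. □

The tree $R_1$ has exactly $d$ leaves, so every pattern explaining $S$ belongs to $\mathcal T_d$. The reduction therefore also works when minimality is taken among all TC-patterns.

**Theorem 3.** *Let $\Sigma$ be infinite.*

1. *MINIMALITY is solvable in $2^dM^{O(1)}$ time.*
2. *If it is solvable in $(2-\varepsilon)^dM^{O(1)}$ time for some $0<\varepsilon<1$, then the satisfiability of AND-OR-AND formulas $F$ in $n$ variables is decidable in $(2-\varepsilon)^n|F|^{O(1)}$ time. In particular, so is that of CNF formulas of unbounded width.*
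3. *If it is polynomial beyond logarithmic degree, then FPT = W[2].*

*Proof.* (1) Check that $t$ explains $S$, and apply Lemma 7. The Grow and Fix refinements need polynomially many calls to the algorithm of Theorem 1. Testing the splits one by one would cost $4^dM^{O(1)}$ time, so we test them together.

Fix a contractible vertex $v$ and a tree $T\in S$, and compute the sets $A(c)$ from the proof of Theorem 1. Let $t^-$ be $t$ without the vertices strictly below $v$. Let $H$ be the set of images of $v$ under embeddings of $t^-$ into $T$. To decide whether $u\in H$, run the matching algorithm on $t^-$ with $A(v)$ replaced by $\{u\}$.

By Definition 2, $T$ matches $\mathrm{Split}(v,P)$ if and only if there are $u\in H$ and $u'$ strictly below $u$ such that

- $P$ is feasible for the lists $A(c)$ restricted to vertices strictly below $u'$, and
- the set of the other children of $v$ is feasible for the lists $A(c)$ restricted to vertices strictly below $u$ and incomparable with $u'$.

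For each pair $(u,u')$, Lemma 5 evaluates both conditions for all $P$ in $2^dM^{O(1)}$ time. For each $P$, take the disjunction over the pairs and then the conjunction over $T\in S$. Repeat this for every $v$.

(2) In Lemma 9 we have $(2-\varepsilon)^d\le8|F|(2-\varepsilon)^n$.

(3) Let $G$ have $\nu\ge2$ vertices, named by strings of $\lceil\log\nu\rceil$ bits, and let $1\le K\le\nu$. Take $K$ blocks of that many variables, and write $N[v]$ for the closed neighborhood of $v$. The AND-OR-AND formula
$$\bigwedge_{v\in V(G)}\ \bigvee_{i\in[K],\ w\in N[v]}(\text{block } i\text{ spells } w)$$
is satisfiable if and only if $G$ has a dominating set of size at most $K$. Lemma 9 produces an instance with $d=O(K\log\nu)$ and at least $\nu$ trees. Lemma 2(2) completes the proof. □

## 6 Conclusions

By Theorems 1 and 2, the constant degree bound of [15] can be replaced by $O(\log M)$. Over an infinite alphabet, any further gain by a growth function, for matching, for MINL or for consistent and conservative learning, is equivalent to FPT = W[1]. The assumption behind these lower bounds therefore cannot be weakened. By Theorem 3, the same gain for testing minimality would give FPT = W[2], and for that problem even the base 2 is optimal under the hypothesis of [3] on CNF satisfiability.

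We have not determined the best base for matching. A $(2-\varepsilon)^dM^{O(1)}$ time matching algorithm would carry over to MINL by Lemma 8. Under the same hypothesis, it would make finding a minimally generalized TC-pattern exponentially faster than recognizing one.
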